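# Termination Angles for Observed Control—Sharp Guarantees for Linear-Quadratic Model Predictive Control with Adaptive Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract**—Observed control computes a predictive control action in one forward Kalman pass. It uses the relative decrease $\tau$ in the covariance of that action to decide when to stop. This work determines what $\tau$ implies about the closed loop in unconstrained linear-quadratic tracking without a terminal cost. Each stage is assigned the angle $\arctan\sqrt\tau$, with $\tau$ measured in the worst input direction. Let $\Theta$ be the sum of the angles of the unread stages, taking the worst update at each look-ahead. If $\Theta<\pi/2$, the closed-loop cost is at most $\sec^2\Theta$ times the optimum, for any time-varying plant, reference, and sequence of horizons. For stabilizable and detectable time-invariant systems, the same condition gives stability. Both conclusions are sharp for every finitely supported $\tau$ sequence. The angles of a time-invariant system with $\eta$ states sum to at most $\eta\pi$. Finally, a forward-only termination test is presented that guarantees a prescribed cost ratio whatever the unread linear-quadratic stages contain.

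**Index Terms**—Observed Control, Adaptive Time Horizons, Kalman Smoothing, Receding Horizon Control, Nonlinear Fourier Transform

## I. Introduction

Model predictive control (MPC) acts on a finite part of the future and must decide how much of it to read. *Observed control*, introduced by Hamzezadeh and Petruska [1], makes this decision online. A Kalman smoother estimates the current control while the stages are read in order, and a metric $\tau$ reports the relative covariance decrease due to the latest stage. For time-invariant systems, [1] shows that $\tau$ decays geometrically, and it recommends thresholds from simulation. This work asks what the values of $\tau$ guarantee about the resulting closed loop.

*Riccati monotonicity methods* certify stability from differences between successive cost matrices [2], [3]. *Relaxed dynamic programming* bounds suboptimality by comparing value functions with stage costs [4], [5], and it supports online horizon selection [6]. These results concern regulation. When the value function is at most $\gamma$ times the stage cost, the sufficient horizon in [5] has order $\gamma\ln\gamma$.

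Alternatively, *competitive analysis* compares the closed loop with a controller that knows the entire future. For time-varying systems, [7] obtains a cost ratio that approaches one geometrically in the horizon. It assumes uniform controllability, well-conditioned costs, and a terminal constraint. Controllers designed to minimize the ratio are given in [8], [9], but they differ from MPC and require the future model.

The tools used here come from *scattering theory*, whose connection to least-squares estimation is classical [10]. In the scalar time-invariant case, the recursion below is layer stripping for the $SU(2)$ nonlinear Fourier transform [11]. Its relation to Toeplitz least squares is used in [12]. The threshold $\pi/2$ is a counterpart of the Klaus–Shaw theorem that a Zakharov–Shabat potential of $L^1$ norm at most $\pi/2$ has no solitons [13]. The application to receding horizons appears to be new.

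The primary contribution of this work is the cost bound $\sec^2\Theta$ for unconstrained linear-quadratic MPC. It contains no plant-dependent constants and needs no controllability, weight bounds, or terminal conditions. A second contribution shows that no better guarantee follows from any finitely supported $\tau$ sequence. A third is the sharp bound $\eta\pi$ on the total angle of a time-invariant system. The last is a termination test that certifies closed-loop cost using only the stages already read.

Following preliminaries, Section III develops these results in order. Section IV extends the cost bound to nonlinear problems under a global hypothesis, and Section V treats first-order plants exactly. Readers interested in implementation may begin with Algorithm 1 in Section III-E.

## II. Preliminaries

The identity and zero matrices are $\mathbb I$ and $\mathbb O$. Norms are $\ell^2$, and $\|x\|_A^2=x^\top Ax$. Singular values are written $\sigma_i$, and $A^{\dagger/2}$ is the square root of the pseudo-inverse of $A\succeq0$. Empty sums and maxima are zero.

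### A. Model Predictive Control

For stages $k=0,\dots,T$ and a given $\chi_{-1}\in\mathbb R^\eta$, consider

$$\chi_k=\Phi_k\chi_{k-1}+E_kw_k,\qquad y_k=H_k\chi_k-z_k,\qquad J=\sum_{k=0}^T\left(\|w_k\|^2+\|y_k\|^2\right). \tag{1}$$

The matrices and the references $z_k$ are arbitrary, and $J^\star$ denotes the minimum of $J$. The augmented model of [1] is the case

$$\chi=\begin{bmatrix}x\\u\end{bmatrix},\qquad \Phi=\begin{bmatrix}A&B\\ \mathbb O&\mathbb I\end{bmatrix},\qquad E=\begin{bmatrix}\mathbb O\\ \tilde R_p^{-1/2}\end{bmatrix}, \tag{2}$$

where $w$ is the weighted control change and the stage weights are absorbed into $H_k$ and $z_k$.

Let $V_{t,k}$ be the least cost of stages $t,\dots,k$ from $\chi_{t-1}$. Let $Q_{t,k}(w)$ be the least such cost when $w_t=w$. Set $V_{t,t-1}=0$ and $Q_{t,t-1}(w)=\|w\|^2$. At update $t$, the controller selects a horizon $0\le N_t\le T-t$ by any rule and applies

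$$w_t=\arg\min_w Q_{t,t+N_t}(w). \tag{3}$$

From here on, $J$ is the cost of this closed loop. A pair $(t,k)$ with $0\le t\le k\le T$ is called a *cell*. It is *read* if $k\le t+N_t$ and *unread* otherwise.

### B. State Estimation

Observed control solves (3) by treating $w_k$ and $y_k$ as independent standard normal noises. The smoothed covariance $\Sigma_{t,k}$ of $w_t$ given $z_t,\dots,z_k$ satisfies $\Sigma_{t,k}^{-1}=\frac12\nabla^2Q_{t,k}$. Define the termination metric and the *termination angle* by

$$\tau_{t,k}=\lambda_{\max}\!\left(\Sigma_{t,k}^{-1}(\Sigma_{t,k-1}-\Sigma_{t,k})\right),\qquad \theta_{t,k}=\arctan\sqrt{\tau_{t,k}}. \tag{4}$$

For one input, this is exactly the metric of [1]. For several inputs, [1] uses a ratio of traces, which is at most (4) and depends on the units of the inputs.

For a time-invariant system, (4) depends only on $j=k-t$. It is then written $\tau_j,\theta_j$, and the tail angle is

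$$\Theta_N=\sum_{j>N}\theta_j.$$

## III. Termination Angles

The analysis follows the closed-loop cost through the array of cells. Each cell redistributes cost between two quantities while preserving their sum, and its angle limits the transfer. At the boundary of the array, these quantities add up to $J-J^\star$ and $J^\star$.

### A. Rotation Structure of the Forward Pass

Along the closed-loop trajectory, define nonnegative numbers by

$$a_{t,k}^2=Q_{t,k}(w_t)-V_{t,k},\qquad b_{t,k}^2=V_{t,k}-V_{t,k-1},$$

with $a_{t,t-1}=\|w_t\|$ and $b_{k+1,k}=\|y_k\|$. The control law (3) and two telescoping sums give

$$a_{t,t+N_t}=0,\qquad \sum_{t}a_{t,T}^2=J-J^\star,\qquad \sum_kb_{0,k}^2=J^\star. \tag{5}$$

Cell $(t,k)$ has *inputs* $(a,b)=(a_{t,k-1},b_{t+1,k})$ and *outputs* $(a',b')=(a_{t,k},b_{t,k})$.

**Lemma 1.** *At every cell, with $\theta=\theta_{t,k}$,*

$$a'^2+b'^2=a^2+b^2,\qquad b'\ge b\cos\theta-a\sin\theta. \tag{6}$$

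*Proof.* Let $q=Q_{t,k-1}-V_{t,k-1}$ and $D=Q_{t,k}-Q_{t,k-1}$, as functions of the input at time $t$. The function $D$ equals $\|y_t\|^2$ if $k=t$, and $V_{t+1,k}-V_{t+1,k-1}$ otherwise. Hence $D\ge0$, and

$$q(w_t)=a^2,\qquad D(w_t)=b^2,\qquad \min(q+D)=b'^2.$$

Both sides of the identity in (6) therefore equal $Q_{t,k}(w_t)-V_{t,k-1}$.

Next, $q(w)=\|w-w^\circ\|^2_{\Sigma_{t,k-1}^{-1}}$ for some $w^\circ$. The nonnegative quadratic $D$ can be written $\|Fw+r\|^2$, where

$$F^\top F=\Sigma_{t,k}^{-1}-\Sigma_{t,k-1}^{-1}\preceq\tau_{t,k}\Sigma_{t,k-1}^{-1}.$$

For every $v$, the triangle inequality yields

$$\sqrt{D(w_t)}\le\sqrt{D(v)}+\sqrt{\tau_{t,k}}\left(\sqrt{q(w_t)}+\sqrt{q(v)}\right). \tag{7}$$

Let $v$ minimize $q+D$ and multiply by $\cos\theta$. The Cauchy–Schwarz inequality then gives

$$b\cos\theta-a\sin\theta\le\sqrt{D(v)}\cos\theta+\sqrt{q(v)}\sin\theta\le b'.\qquad\blacksquare$$

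**Lemma 2.** *Let $\Theta<\pi/2$. Assign a number $\psi_{t,k}\in[0,\Theta]$ to each cell, and set $\psi_{t,T+1}=\psi_{-1,k}=\Theta$. Suppose that the differences*

$$d_1=\psi_{t,k+1}-\psi_{t,k},\qquad d_2=\psi_{t-1,k}-\psi_{t,k}$$

*are nonnegative at every cell, and that $\tau_{t,k}\le\tan d_1\tan d_2$ at every unread cell. Then $J\le J^\star\sec^2\Theta$.*

*Proof.* All $\psi_{t,k}$ may be assumed positive, by adding a small constant to them and to $\Theta$ and passing to the limit. At a given cell, put $\psi=\psi_{t,k}$ and

$$f=\cot\psi,\quad g=\tan\psi,\quad f'=\cot(\psi+d_1),\quad g'=\tan(\psi+d_2).$$

At a read cell, the identity in (6) gives

$$-\tan(\psi+d_1)\,a'^2-g'b'^2\le-ga^2-gb^2. \tag{8}$$

At an unread cell, the required inequality is

$$f'a'^2-g'b'^2\le fa^2-gb^2. \tag{9}$$

To prove it, write $(a,b)=\varrho(\sin\omega,\cos\omega)$ and $(a',b')=\varrho(\sin\omega',\cos\omega')$ with $\omega,\omega'\in[0,\pi/2]$. The case $\varrho=0$ is trivial. Otherwise, Lemma 1 gives $\vartheta:=\omega'-\omega\le\theta_{t,k}$. If $\vartheta\le0$, then (9) follows from $0<f'\le f$ and $g'\ge g>0$.

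If $\vartheta>0$, express $(a',b')$ as the rotation of $(a,b)$ by $\vartheta$. The right side of (9) minus the left side is then a quadratic form in $(a,b)$. Its trace is $(f-f')+(g'-g)\ge0$, and its determinant is

$$(f-f')(g'-g)-(f+g)(f'+g')\sin^2\vartheta
=\frac{\cos^2\vartheta\sin d_1\sin d_2-\sin^2\vartheta\cos d_1\cos d_2}{\sin\psi\cos\psi\sin(\psi+d_1)\cos(\psi+d_2)}.$$

This is nonnegative because $\tan^2\vartheta\le\tan d_1\tan d_2$, so (9) holds.

Now sum (8) over the read cells and (9) over the unread cells. A quantity passed between two cells has the same coefficient in both and cancels. The only exception is $a_{t,t+N_t}$, which is zero. The uncancelled inputs enter the cells $(t,t)$, which are read, so their coefficients are negative. Therefore

$$\cot\Theta\sum_ta_{t,T}^2-\tan\Theta\sum_kb_{0,k}^2\le0.$$

By (5), $J-J^\star\le J^\star\tan^2\Theta$. $\blacksquare$

### B. Closed-Loop Performance and Stability

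**Theorem 1.** *For any problem (1) and any horizons $N_t$, define*

$$\bar\theta_j=\max\{\theta_{t,t+j}:(t,t+j)\text{ is unread}\},\qquad\Theta=\sum_j\bar\theta_j.$$

*If $\Theta<\pi/2$, then $J\le J^\star\sec^2\Theta$.*

*Proof.* Apply Lemma 2 with $\psi_{t,k}=\sum_{j<k-t}\bar\theta_j$. Both differences at $(t,k)$ are at least $\bar\theta_{k-t}$. $\blacksquare$

**Corollary 1.1.** *Let $(\Phi,E,H)$ be time-invariant, stabilizable, and detectable, and suppose $\Theta_N<\pi/2$. Run (3) indefinitely with any horizons $N_t\ge N$. Then the infinite-time cost is at most $\sec^2\Theta_N$ times the optimum. For zero reference, the closed loop is exponentially stable, uniformly over the horizon sequences.*

*Proof.* For any $t_0$ and all sufficiently large $T$, the first $t_0$ updates agree with those of the finite problem with horizons $\min(N_t,T-t)$. Theorem 1 bounds their cost by $\sec^2\Theta_N$ times the finite optimum, which is at most the infinite-time optimum. Letting $t_0\to\infty$ proves the first claim.

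For zero reference, this argument applies from any starting time $t$. By stabilizability, the remaining cost is at most a fixed multiple of $\|\chi_{t-1}\|^2$. Choose $L$ with $\Phi-LH$ Schur stable and write

$$\chi_k=(\Phi-LH)\chi_{k-1}+LH\chi_{k-1}+Ew_k.$$

It follows that $\sum_{k\ge t}\|\chi_k\|^2\le c\|\chi_{t-1}\|^2$, with $c$ independent of $t$ and of the horizons. These tail sums therefore contract by the factor $c/(1+c)$ at each step. $\blacksquare$

**Remark.** The horizons may rise and fall arbitrarily. The corollary thus covers any-time operation, in which a scheduler interrupts each pass at some point after look-ahead $N$.

### C. Sharpness for Every Termination Sequence

In this subsection the system is time-invariant, and $w_k$ and $y_k$ are scalars. Each cell then becomes an exact rotation.

**Lemma 3.** *Let $g_{-1}(\zeta)=H(\mathbb I-\zeta\Phi)^{-1}E$, and define*

$$F_j=g_{j-1}(0),\qquad \zeta g_j=\frac{g_{j-1}-F_j}{1+F_jg_{j-1}}. \tag{10}$$

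*Then $\tau_j=F_j^2$, and each pole of $g_N$ is the reciprocal of a closed-loop eigenvalue for the constant horizon $N$. Moreover, $a_{t,k}=|\alpha_{t,k}|$ and $b_{t,k}=|\beta_{t,k}|$, where $\alpha_{t,t-1}=w_t$, $\beta_{k+1,k}=y_k$, and*

$$\begin{bmatrix}\alpha_{t,k}\\ \beta_{t,k}\end{bmatrix}=\frac1{\sqrt{1+F_{k-t}^2}}\begin{bmatrix}1&F_{k-t}\\-F_{k-t}&1\end{bmatrix}\begin{bmatrix}\alpha_{t,k-1}\\ \beta_{t+1,k}\end{bmatrix}. \tag{11}$$

*Proof.* Regard $a_{t,k}$ and $b_{t,k}$ as functions of arbitrary states, inputs, and references. Linear functions $\alpha,\beta$ are constructed by induction on $j=k-t$. As functions of $w_t$, the inputs of a cell satisfy $q=\alpha^2$ and $D=\beta^2$. Since $\alpha$ has nonzero slope, $\beta=F_j\alpha+r$ for some number $F_j$, with $r$ independent of $w_t$. Thus $\tau_j=F_j^2$.

After the rotation (11), $q+D=\alpha'^2+\beta'^2$, where $\alpha'$ has nonzero slope and $\beta'$ is independent of $w_t$. Hence $\beta'^2=\min(q+D)=b'^2$ and $\alpha'^2=a'^2$.

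To identify $F_j$, take zero initial state, zero reference, and an impulse input. Form the series

$$A_j=\sum_{t\ge0}\alpha_{t,t+j}\zeta^t,\qquad B_j=\sum_{t\ge0}\beta_{t+1,t+j+1}\zeta^t.$$

Since $\beta_{0,j}=0$, the rotation (11) maps $(A_{j-1},B_{j-1})$ to $(A_j,\zeta B_j)$. The ratios $g_j=B_j/A_j$ therefore satisfy (10).

Finally, $w_t$ equals the horizon-$N$ feedback plus a constant multiple of $\alpha_{t,t+N}$. Also, $\beta_{t+1,t+N+1}$ is linear in $\chi_t$. So $g_N$ has a realization whose state matrix is the closed-loop matrix. $\blacksquare$

**Theorem 2.** *Let $(\tau_j)_{j\ge0}$ be any nonnegative, finitely supported sequence. There is a stabilizable and detectable single-input, single-output time-invariant system with exactly these metrics, such that for every $N\ge0$:*

1. *If $\Theta_N<\pi/2$ and $N_t=\min(N,T-t)$, the supremum of $J/J^\star$ over $T$ and the references is $\sec^2\Theta_N$.*
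2. *If $\Theta_N\ge\pi/2$, the horizon-$N$ closed loop has a real eigenvalue of at least one.*

*Proof.* Put $F_j=\sqrt{\tau_j}$ and $g_j=0$ for large $j$. Run (10) backward:

$$g_{j-1}=\frac{F_j+\zeta g_j}{1-F_j\zeta g_j}=(F_j+\zeta g_j)\sum_{i\ge0}(F_j\zeta g_j)^i. \tag{12}$$

The function $g_{-1}$ is rational and analytic at zero. By Lemma 3, a minimal realization of it has the required metrics. If all $\tau_j$ vanish, take $\Phi=E=H=0$.

For the first claim, let $\chi_{-1}=0$ and $z_k=0$ for $k<N$. Choose $z_N,z_{N+1},\dots$ successively so that $\beta_{k-N,k}=1$. This is possible because $z_k$ has a nonzero coefficient in $\beta_{k-N,k}$ by (11), while $\chi_{k-N-1}$ depends only on earlier references.

Every cell with $k-t=N$ now has outputs $(0,1)$. By (11), every cell with $k-t=j\ge N$ has outputs $(\sin s_j,\cos s_j)$, where $s_j=\theta_{N+1}+\dots+\theta_j$. Equation (5) gives

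$$J=T-N+1,\qquad J^\star=\sum_{j=N}^T\cos^2s_j. \tag{13}$$

The ratio tends to $\sec^2\Theta_N$, and Theorem 1 supplies the matching upper bound.

For the second claim, suppose $g_N$ has no pole in $(0,1]$. By (12), every $g_j$ has nonnegative Taylor coefficients. Such a series is singular at its positive radius of convergence (Pringsheim's theorem), so the series of $g_N$ converges at $\zeta=1$. Then (12) shows, successively for $j>N$, that the series of $g_j$ converges there and that $F_jg_j(1)<1$. The tangent addition formula gives

$$\arctan g_{j-1}(1)=\theta_j+\arctan g_j(1).$$

Hence $\Theta_N=\arctan g_N(1)<\pi/2$. So $\Theta_N\ge\pi/2$ forces a pole in $(0,1]$, and Lemma 3 applies. $\blacksquare$

**Remark.** Large angles can be appended to any finite list. Therefore, when the plant order is unrestricted, no finite part of the $\tau$ sequence certifies stability.

**Remark.** For $N\ge1$, the worst case also occurs within the augmented form (2), with a rank-one stage weight. Change $\theta_0$ and $\theta_1$, which do not enter $\Theta_N$, so that $\sum_j\theta_j\equiv\pi/2\pmod\pi$. By (12), $g_{-1}$ then has a pole at one. Take a minimal realization $(A,B,C,D)$ of $(1-\zeta)g_{-1}$ and set $H=[C\ \ D]$ and $\tilde R_p=1$. This plant has no zero at one, so its augmentation is stabilizable and detectable.

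### D. The Total Angle

Bounding the unread angles requires a quantity that dominates many of them at once. Matrix phases [14] provide one.

Let $Z=G+\mathrm iK$ with $G\succ0$ and $K$ Hermitian. Its *phases* are the arctangents of the eigenvalues of $G^{-1}K$, and they are invariant under congruence. Principal blocks and Schur complements of $Z$ again have positive definite Hermitian parts. Let $s(Z)$ be the sum of all phases, and let $\varphi(Z)$ be the sum of the positive ones. Two facts follow from [14, Lemmas 2.3 and 4.4]:

- $s(Z)$ is the sum of the principal arguments of the eigenvalues of $Z$.
- $\varphi(Z)=\max_Us(U^*ZU)$, where $U$ has full column rank and any number of columns, possibly zero.

**Lemma 4.** *For a principal block $Z_{11}$ with Schur complement $Z/Z_{11}$,*

$$\varphi(Z)\ge\varphi(Z_{11})+\varphi(Z/Z_{11}).$$

*Proof.* Let $U_1$ and $U_2$ attain the two maxima on the right, and set

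$$U=\begin{bmatrix}U_1&-Z_{11}^{-1}Z_{12}U_2\\ \mathbb O&U_2\end{bmatrix}.$$

Then $U^*ZU$ is block triangular, with diagonal blocks $U_1^*Z_{11}U_1$ and $U_2^*(Z/Z_{11})U_2$. Their eigenvalue arguments add, so $s(U^*ZU)$ equals the right side. $\blacksquare$

Let $\mathcal T$ be the block lower triangular map from $w$ to $y$ in (1), with zero initial state and reference. Define

$$Z=\begin{bmatrix}\mathbb I&\mathcal T^\top\\-\mathcal T&\mathbb I\end{bmatrix},$$

with coordinates labelled $w_0,\dots,w_T,y_0,\dots,y_T$. Let $Z_{t,k}$ be the Schur complement that eliminates $w_{>t}$ and $y_{<k}$. Partition $\mathcal T$ by the rows $(y_{<k},y_{\ge k})$ and the columns $(w_{\le t},w_{>t})$. Elimination gives

$$Z_{t,k}=\begin{bmatrix}\Omega&M^\top\\-M&S\end{bmatrix},\qquad
\begin{aligned}
\Omega&=\mathbb I+\mathcal T_{11}^\top(\mathbb I+\mathcal T_{12}\mathcal T_{12}^\top)^{-1}\mathcal T_{11},\\
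S&=\mathbb I+\mathcal T_{22}(\mathbb I+\mathcal T_{12}^\top\mathcal T_{12})^{-1}\mathcal T_{22}^\top,\\
M&=\mathcal T_{21}-\mathcal T_{22}(\mathbb I+\mathcal T_{12}^\top\mathcal T_{12})^{-1}\mathcal T_{12}^\top\mathcal T_{11}.
\end{aligned} \tag{14}$$

The Hermitian part is $\operatorname{diag}(\Omega,S)$, so

$$\varphi_{t,k}:=\varphi(Z_{t,k})=\sum_i\arctan\sigma_i\!\left(S^{-1/2}M\Omega^{-1/2}\right). \tag{15}$$

In particular, $\varphi_{t,k}=0$ when $t=-1$ or $k=T+1$.

**Lemma 5.** *At every cell, the following hold:*

1. *$\theta_{t,k}+\varphi_{t-1,k+1}\le\varphi_{t,k}\le\eta\pi/2$.*
2. *The differences $\Delta_1=\varphi_{t,k}-\varphi_{t,k+1}$ and $\Delta_2=\varphi_{t,k}-\varphi_{t-1,k}$ are nonnegative.*
3. *If $\varphi_{t,k}\le\pi/4$, then $\tau_{t,k}\le4\Delta_1\Delta_2$.*

*Proof.* Both $\mathcal T_{21}$ and $\mathcal T_{12}^\top\mathcal T_{11}$ factor through the map $w_{\le t}\mapsto\chi_t$. Thus $M$ has rank at most $\eta$, and $\varphi_{t,k}\le\eta\pi/2$.

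Let $\Omega_0,M_0,S_0$ be the blocks of (14) on the coordinates $w_t$ and $y_k$. The matrix $\Omega$ is half the Hessian of $\min_{w_{>t}}\big(\|w\|^2+\|y_{<k}\|^2\big)$, so $\Omega_0=\Sigma_{t,k-1}^{-1}$. Eliminating $y_k$ produces $Z_{t,k+1}$, which gives $\Sigma_{t,k}^{-1}=\Omega_0+M_0^\top S_0^{-1}M_0$. Hence

$$\tan\theta_{t,k}=\|S_0^{-1/2}M_0\Omega_0^{-1/2}\|. \tag{16}$$

The principal block on $(w_t,y_k)$ therefore has largest phase $\theta_{t,k}$. Its Schur complement is $Z_{t-1,k+1}$, so Lemma 4 proves the first claim. Applying Lemma 4 to $y_k$ or $w_t$ alone proves the second.

For the third claim, choose bases orthonormal for $\Omega$ and $S$ whose leading vectors span the $w_t$ and $y_k$ subspaces. This changes $Z_{t,k}$, $Z_{t,k+1}$, and $Z_{t-1,k}$ only by congruence. Now $\Omega$ and $S$ are identities. By (16), the bases can be chosen so that the first entry of $M$ is $\tan\theta_{t,k}$.

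Let $M=\sum_i\sigma_iu_iv_i^\top$ be a singular value decomposition, and let $r^\top$ be the first row of $M$. Eliminating the first $y$ coordinate deletes that row and replaces $\Omega$ by $\mathbb I+rr^\top$. The squared sines of the resulting angles in (15) are the eigenvalues of

$$C=(\mathbb I+M^\top M)^{-1/2}(M^\top M-rr^\top)(\mathbb I+M^\top M)^{-1/2}.$$

Put $x_i=\sigma_i^2/(1+\sigma_i^2)$. Since $\varphi_{t,k}\le\pi/4$, all $x_i$ and all eigenvalues of $C$ lie in $[0,\frac12]$. On this interval $h(x)=\arcsin\sqrt x$ is concave. In the basis $v_i$, the diagonal entries of $C$ are $x_i(1-u_{i1}^2)$, and $C$ vanishes on $\ker M$. Lemma 4, Jensen's inequality, and the tangent bound for $h$ give, in turn,

$$\varphi_{t,k+1}\le\operatorname{tr}h(C)\le\sum_ih\big(x_i(1-u_{i1}^2)\big)\le\varphi_{t,k}-\frac12\sum_i\sigma_iu_{i1}^2,$$

where $x_ih'(x_i)=\sigma_i/2$ was used. Thus $2\Delta_1\ge\sum_i\sigma_iu_{i1}^2$. Exchanging the two blocks gives $2\Delta_2\ge\sum_i\sigma_iv_{i1}^2$. By Cauchy–Schwarz,

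$$\tau_{t,k}=\Big(\sum_i\sigma_iu_{i1}v_{i1}\Big)^2\le4\Delta_1\Delta_2.\qquad\blacksquare$$

**Theorem 3.** *Every time-invariant system (1) with $\eta$ states satisfies*

$$\sum_{j\ge0}\arctan\sqrt{\tau_j}\le\eta\pi.$$

*Consequently, for any threshold $\delta_2>0$, the test $\tau_j\le\delta_2$ is met at some $j<\eta\pi/\arctan\sqrt{\delta_2}$.*

*Proof.* Take $T=2t+1$. Iterating the first claim of Lemma 5 from $(t,t)$ gives $\theta_0+\theta_2+\dots+\theta_{2t}\le\eta\pi/2$. Iterating from $(t,t+1)$ gives the same bound for the odd indices. Add the two bounds and let $t\to\infty$. Each failed test contributes more than $\arctan\sqrt{\delta_2}$ to the sum. $\blacksquare$

**Remark.** Theorem 3 is an angular analogue of the bound on the $L^1$ norm of an impulse response by twice the sum of its Hankel singular values [15]. It also covers unstable plants, and the bound is independent of their gain. Section V-B shows that $\eta\pi$ cannot be lowered.

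### E. Certified Early Termination

Theorem 1 uses angles that the forward pass has not computed. Lemma 5 allows them to be replaced by a quantity that depends only on the stages already read.

For the window of stages $t+1,\dots,k$ and zero reference, write

$$y_{\rm win}=\mathcal C\chi_t+\mathcal Uw_{\rm win},\qquad \chi_k=\mathcal A\chi_t+\mathcal Bw_{\rm win}.$$

Define

$$\begin{aligned}
X&=\mathcal C^\top(\mathbb I+\mathcal U\mathcal U^\top)^{-1}\mathcal C,\\
P&=\mathcal B(\mathbb I+\mathcal U^\top\mathcal U)^{-1}\mathcal B^\top,\\
\Xi&=\mathcal A-\mathcal B(\mathbb I+\mathcal U^\top\mathcal U)^{-1}\mathcal U^\top\mathcal C.
\end{aligned}$$

These are the scattering quantities of [10]. For a Kalman filter started from a known $\chi_t$, $P$ is the posterior covariance of $\chi_k$. The matrix $\Xi$ is the sensitivity of the posterior mean to $\chi_t$, and $X$ is the information about $\chi_t$ in the innovations. Put

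$$W=P^{\dagger/2}\,\Xi\,X^{\dagger/2},\qquad \bar\varphi_{t,k}=\sum_i\arctan\sigma_i(W), \tag{17}$$

provided $\Xi=P^{1/2}WX^{1/2}$. Otherwise, put $\bar\varphi_{t,k}=\infty$.

Algorithm 1 computes (17) with one additional Kalman recursion. Its running time is linear in the horizon, and its memory is independent of the horizon.

---

**Algorithm 1** Certified Observed Control, update $t$

1. Process stage $t$ of the forward pass of [1, Algorithm 3].
2. Set $P\gets\mathbb O$, $X\gets\mathbb O$, $\Xi\gets\mathbb I$.
3. **For** $k=t+1,\dots,T$:
   - Process stage $k$ of the forward pass.
   - $P\gets\Phi_kP\Phi_k^\top+E_kE_k^\top$ and $\Xi\gets\Phi_k\Xi$.
   - $L\gets H_k^\top(\mathbb I+H_kPH_k^\top)^{-1}H_k$ and $X\gets X+\Xi^\top L\,\Xi$.
   - $\Xi\gets(\mathbb I-PL)\Xi$, then $P\gets(\mathbb I-PL)P$.
   - **If** $\bar\varphi_{t,k}\le\delta$, **break**.
4. **Return** the smoothed control.

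---

**Theorem 4.** *Let $0<\delta<\pi/4$. For every problem (1), Algorithm 1 satisfies*

$$J\le J^\star\sec^2(2\delta).$$

*In addition, every time-invariant system satisfies $\Theta_N\le2\bar\varphi_{t,t+N}$.*

*Proof.* Consider a window with $k<T$ and finite $\bar\varphi_{t,k}$. Let $\mathcal R$ map $w_{\le t}$ to $\chi_t$, and let $\mathcal O$ map $\chi_k$ to its free response $y_{>k}$. At the cell $(t,k+1)$, the blocks of $\mathcal T$ are

$$\mathcal T_{11}=\begin{bmatrix}*\\ \mathcal C\mathcal R\end{bmatrix},\quad \mathcal T_{12}=\begin{bmatrix}\mathbb O&\mathbb O\\ \mathcal U&\mathbb O\end{bmatrix},\quad \mathcal T_{21}=\mathcal O\mathcal A\mathcal R,\quad \mathcal T_{22}=\begin{bmatrix}\mathcal O\mathcal B&*\end{bmatrix}.$$

Substitution into (14) gives

$$\Omega\succeq\mathcal R^\top X\mathcal R,\qquad S\succeq\mathcal OP\mathcal O^\top,\qquad M=\mathcal O\,\Xi\,\mathcal R.$$

Therefore

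$$S^{-1/2}M\Omega^{-1/2}=\big(S^{-1/2}\mathcal OP^{1/2}\big)\,W\,\big(X^{1/2}\mathcal R\Omega^{-1/2}\big).$$

Both outer factors are contractions, so $\varphi_{t,k+1}\le\bar\varphi_{t,k}$.

By the second claim of Lemma 5, every unread cell of Algorithm 1 has $\varphi_{t,k}\le\delta$. Set $\Theta=2\delta$ and $\psi_{t,k}=2\max(\delta-\varphi_{t,k},0)$. The differences in Lemma 2 are nonnegative, and they equal $2\Delta_1$ and $2\Delta_2$ at unread cells. The third claim of Lemma 5 gives $\tau_{t,k}\le d_1d_2\le\tan d_1\tan d_2$. Lemma 2 now proves the cost bound.

For a time-invariant system, iterate the first claim of Lemma 5 from the cells $(t,t+N+1)$ and $(t,t+N+2)$, with $t$ and $T-t$ arbitrarily large. Each of the two resulting sums is at most $\bar\varphi_{t,t+N}$. $\blacksquare$

Choosing $\delta=\frac12\arctan\sqrt\epsilon$ thus guarantees $J\le(1+\epsilon)J^\star$. Section V-B shows that the factor $\sec^2(2\delta)$ cannot be lowered.

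**Remark.** For an arbitrary time-varying problem, the pass may continue to $T$. For a controllable and observable time-invariant system, the horizon is bounded independently of $T$. Indeed, $P$ and $X$ are nondecreasing in the window length. After $\eta$ stages, $P\succ0$ and $\ker X=\ker\Phi\subseteq\ker\Xi$. Convergence of the Kalman filter makes $\Xi$, and hence (17), decay geometrically.

## IV. Nonlinear Extensions

The proof of Theorem 1 uses the linear-quadratic structure only through (7). Consider a plant $\chi_k=f_k(\chi_{k-1},w_k)$ with inputs in fixed sets $\mathcal W_k$. Let the stage cost be $r_k(w_k)+\ell_k(\chi_k)$, where both terms are finite and nonnegative and $\min_{\mathcal W_k}r_k=0$. Define $V$, $Q$, $q$, and $D$ as before, with $Q_{t,t-1}=r_t$.

**Theorem 5.** *Suppose that all minima are attained. Suppose also that numbers $\tau_{t,k}\ge0$ satisfy (7) at every unread cell, for all $v\in\mathcal W_t$. Then Theorem 1 holds with $\theta_{t,k}=\arctan\sqrt{\tau_{t,k}}$.*

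*When $\mathcal W_t=\mathbb R^m$, inequality (7) holds if $D$ is twice continuously differentiable and there are $w^\circ$ and $\Sigma\succ0$ such that*

$$q(w)\ge\|w-w^\circ\|_{\Sigma^{-1}}^2,\qquad\nabla^2D(w)\preceq2\tau_{t,k}\Sigma^{-1}\qquad\text{for all }w.$$

*Proof.* Set $a_{t,t-1}^2=r_t(w_t)$ and $b_{k+1,k}^2=\ell_k(\chi_k)$. Then (5) and the identity in (6) are unchanged. The inequality in (6) follows from (7) and is needed only at unread cells. Hence the proof of Lemma 2 applies.

For the second statement, choose coordinates with $\Sigma=\mathbb I$, and first let $\tau=\tau_{t,k}>0$. The standard gradient estimate for nonnegative functions reads

$$0\le D\!\left(w-\frac{\nabla D(w)}{2\tau}\right)\le D(w)-\frac{\|\nabla D(w)\|^2}{4\tau}.$$

Thus $\sqrt D$ is $\sqrt\tau$-Lipschitz. Since $\|w-v\|\le\sqrt{q(w)}+\sqrt{q(v)}$, inequality (7) follows. The case $\tau=0$ follows by taking a limit. $\blacksquare$

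These hypotheses are global in the input. Covariances from an extended Kalman filter along one trajectory do not verify them, and no nonlinear version of Theorem 4 is claimed.

## V. Case Studies and Discussion

### A. First-Order Plants

Consider $\chi_k=\lambda\chi_{k-1}+\kappa w_k$ with $H=1$ and $\lambda,\kappa>0$. Recursion (10) gives $g_j=F_{j+1}/(1-\lambda_j\zeta)$, where

$$\lambda_j=\frac{\lambda_{j-1}}{1+F_j^2},\qquad F_{j+1}=\lambda_jF_j,\qquad\lambda_{-1}=\lambda,\quad F_0=\kappa.$$

Here $\lambda_N$ is the closed-loop pole at horizon $N$. The numbers $n_j=1-\lambda_j+\mathrm iF_{j+1}$ lie in the upper half-plane and satisfy $n_{j-1}=(1+\mathrm iF_j)n_j$. Since $\lambda_j$ converges to the stable LQR pole, $\arg n_j\to0$. Therefore

$$\Theta_j=\arg n_j,\qquad \frac{|n_j|^2}{\lambda_j}=\frac{(1-\lambda)^2+\kappa^2}{\lambda}. \tag{18}$$

In particular,

$$\lambda_N=1-\sqrt{\tau_{N+1}}\,\cot\Theta_N.$$

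For these plants, $\Theta_N<\pi/2$ is necessary as well as sufficient for stability. All $F_j$ are positive, so (13) applies. Whenever the loop is stable, its worst cost ratio is exactly $\sec^2\Theta_N$.

For a window of $N\ge1$ stages, the scalar Kalman recursions give

$$P=1-\frac{\lambda_{N-1}}{\lambda},\qquad X=\frac{\lambda^2P}{\kappa^2},\qquad \Xi=\frac{F_N}{\kappa}.$$

Writing $\bar\varphi_N=\bar\varphi_{t,t+N}$, it follows that

$$\tan\bar\varphi_N=\frac{F_N}{\lambda-\lambda_{N-1}}. \tag{19}$$

### B. Sharpness of Theorems 3 and 4

Fix $\lambda>1$ and let $\kappa\to0$. The total angle $\arg(1-\lambda+\mathrm i\kappa)$ tends to $\pi$, while each fixed angle tends to zero because $F_j\le\kappa\lambda^j$. Now take $\eta$ decoupled copies, with each $\kappa$ sufficiently small relative to the preceding one. Their angles concentrate on disjoint ranges of $j$, and the angle of the combined system is the maximum over the copies. Its total angle is therefore arbitrarily close to $\eta\pi$.

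For Theorem 4, let $\lambda=1+\epsilon$ and $\kappa=\epsilon^2$ with $\epsilon\to0$. The total angle again tends to $\pi$. Since $|1-\lambda_j|\le|n_j|\le|n_{-1}|$, equation (18) gives $|n_j|=\epsilon(1+o(1))$ uniformly in $j$. Hence $\theta_j\to0$ uniformly, and (19) becomes

$$\tan\bar\varphi_{j+1}=\frac{\sin\Theta_j+o(1)}{1+\cos\Theta_j+o(1)}.$$

Let $N$ be the horizon at which Algorithm 1 stops. Theorem 4 gives $\Theta_N\le2\delta$, so $N\ge2$ for small $\epsilon$. The test failed one stage earlier, and therefore

$$\delta<\bar\varphi_{N-1}=\tfrac12\Theta_{N-2}+o(1)=\tfrac12\Theta_N+o(1).$$

Thus $\Theta_N\to2\delta$, and the worst cost ratio of Algorithm 1 tends to $\sec^2(2\delta)$.

### C. Early Termination Under Weak Actuation

The table evaluates these formulas for $\lambda=2$ and $\kappa=10^{-6}$.

| $N$ | $\tau_N$ | Pole $\lambda_N$ | Tail angle $\Theta_N$ | Certificate $\bar\varphi_N$ |
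|---|---|---|---|---|
| 0 | $10^{-12}$ | 2.00 | 3.14 | $\infty$ |
| 20 | 0.50 | 1.01 | 1.58 | 0.96 |
| 21 | 0.50 | 0.67 | 0.96 | 0.62 |
| 25 | 0.0045 | 0.50 | 0.067 | 0.045 |

A $\tau$ threshold of $10^{-8}$ is already met at $N=0$, where the loop is unstable. The tail angle crosses $\pi/2$ at $N=21$, the first stabilizing horizon. The certificate falls below $\pi/4$ at the same horizon. At $N=25$ it guarantees a cost within $1\%$ of optimal for every reference.

By comparison, the ratio of value function to stage cost is $\gamma\approx3\times10^{12}$. The sufficient horizon based on $\gamma$ alone [5] therefore has order $10^{14}$.

## VI. Conclusion

The termination metric of observed control is the squared tangent of a rotation angle. In unconstrained linear-quadratic MPC, an unread angle $\Theta<\pi/2$ bounds the closed-loop cost ratio by $\sec^2\Theta$, and it gives stability for stabilizable and detectable time-invariant systems. These conclusions are sharp for every finitely supported $\tau$ sequence. A small current value of $\tau$ does not bound the unread angle. One additional Kalman recursion supplies a termination test whose cost guarantee is sharp and requires no knowledge of the remaining linear-quadratic stages.
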